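# Sample Size versus Cover Size for Empirical Covers of VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical learner of Buescher and Kumar begins by keeping one hypothesis for each labeling of an unlabeled sample. Two quantities govern this step: the size of the resulting empirical cover, and the number of samples needed before all hypotheses with a common labeling have nearly the same error. Classical arguments show that a small cover needs few samples. We ask whether a large cover must need many.

We answer this question for 0/1-valued classes of finite VC-dimension $q$ with at least three members, in the distribution-free setting. Let $G$ be the logarithm of the largest cover on $\lceil q/\epsilon\rceil$ points. At fixed confidence, the sample size for accuracy $\epsilon$ lies between constant multiples of $G/(\epsilon\Lambda)$ and $G/\epsilon$, where $\Lambda=\ln(2+\min\{q,\ln(1/\epsilon)\})$. The factor $\Lambda$ cannot be improved: for every $q$ and every $\epsilon\le1/4$, some class of dimension at most $q$ attains the lower bound. For a fixed class, the upper limit as $\epsilon\to0$ of the sample size divided by $\ln(1/\epsilon)/\epsilon$ equals the VC-density of the class, up to absolute constants.

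## 1 Introduction

This paper determines, class by class, how the number of samples needed to build an empirical cover is related to the size of that cover.

We first recall the setting of Buescher and Kumar ([1], [2]). Labeled points are drawn independently from an unknown distribution $P$. A hypothesis $h\in\mathcal H$ has error $\mathrm{err}(P,h)$, which for us is the probability that it mislabels a new point. The *canonical estimator* and the *canonical learner* use the first $n$ points, without their labels, to divide $\mathcal H$ into cells of hypotheses that agree on those points. One representative is taken from each cell, and the remaining data are used to test the representatives. The set of representatives is an *empirical cover*.

The analysis in Section 3 of [1] rests on two properties of this cover. One is its maximum size, $H_{\rm ec}$. The other is $N_{\rm ec}$, the number of points after which, with high probability, errors vary by at most $\epsilon$ within every cell. Both are bounded there through $q=\mathrm{VCdim}(\mathcal H)$, which gives $\ln H_{\rm ec}=O(q\ln(1/\epsilon))$ and $N_{\rm ec}=O(q\ln(1/\epsilon)/\epsilon)$ at fixed confidence. The two bounds differ by a factor of $1/\epsilon$. We ask whether the quantities themselves do:

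*Is $N_{\rm ec}$ of the order of $(\ln H_{\rm ec})/\epsilon$ for every class?*

One inequality follows from the method of Vapnik and Chervonenkis [3]. There is reason to doubt the other, because a count of labelings is a global measure of complexity, and such measures overestimate the cost of learning. Thresholds have covers of size about $1/\epsilon$, yet every consistent rule learns them from $O(1/\epsilon)$ samples.

We show that the answer is yes up to a factor of order

$$\ln\bigl(2+\min\{q,\ln(1/\epsilon)\}\bigr),$$

and that exactly this factor is lost for some classes. The results are for 0/1-valued hypotheses, with $P$ unrestricted. The lower bound needs no regularity of the class beyond the exclusion of classes with at most two members.

The closest earlier results concern a target that is fixed before the sample is drawn. The optimal sample size is then of order $q/\epsilon$ ([4], [5]). For the worst consistent rule, Hanneke [6] proved a lower bound of order $(q+\ln\min\{s,1/\epsilon\})/\epsilon$, where $s$ is the star number. This bound carries over to $N_{\rm ec}$, but it can fall short of $(\ln H_{\rm ec})/\epsilon$ by a factor of order $\min\{q,\ln(1/\epsilon)\}$. We reduce the gap to the logarithm of that factor.

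Zhivotovskiy and Hanneke [7] give upper bounds through global and local empirical entropies. They observe that the global ones can be loose for learning, and they prove lower bounds under a regularity assumption. Kupavskii and Zhivotovskiy [8] survey and extend the corresponding bounds for $\epsilon$-nets. Particular classes requiring $q\ln(1/\epsilon)/\epsilon$ points appear in [9] and [10]. Hopkins, Kane, Lovett, and Mahajan [11] show that covering all hypotheses at once can take more samples than covering any one of them. We know of no earlier converse to the growth function bound that is this close for every class.

The paper is arranged as follows. Section 2 defines the quantities to be compared. Section 3 gives the bounds for an arbitrary class and their asymptotic form. Section 4 constructs classes for which the lower bound is exact, and Section 5 lists some open questions. The longer proofs are in the Appendix.

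## 2 Empirical Covers

The following assumption is in force throughout.

**Assumption 2.1.** *$\mathcal H$ is a class of functions from $X$ to $\{0,1\}$, with $|\mathcal H|\ge3$ and $q=\mathrm{VCdim}(\mathcal H)<\infty$. Points of $X$ are measurable, and $\mathcal H$ satisfies the usual measurability conditions for double sampling (see [12]).*

For $S\subseteq X$, let $\mathcal H_S$ be the set of restrictions of $\mathcal H$ to $S$. For real $t\ge1$, the *growth function* is

$$\Pi(t)=\max_{|S|\le t}|\mathcal H_S|.$$

A cover with one representative per labeling of $n$ points has maximum size $\Pi(n)$. This is the quantity $H_{\rm ec}(1,n)$ of [1].

**Definition 2.1.** *$N_{\rm ec}(\epsilon,\delta)$ is the least $n\ge1$ such that*

$$\sup_P P^n\bigl[\text{some }h,h'\in\mathcal H\text{ agree on }x_1,\dots,x_n\text{ and }|\mathrm{err}(P,h)-\mathrm{err}(P,h')|>\epsilon\bigr]<\delta,$$

*where $P$ ranges over all distributions on $X\times\{0,1\}$. The number $N_{\rm w}(\epsilon,\delta)$ is defined in the same way, with $P[h(x)\ne h'(x)]$ in place of the difference of errors.*

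Both events decrease with $n$, and $N_{\rm ec}\le N_{\rm w}$. The first quantity is $N_{\rm ec}(1,\epsilon,\delta)$ of [1]. Our lower bounds for it also hold for $N_{\rm ec}(\tau,\epsilon,\delta)$ with any $\tau>0$, since they use pairs at empirical distance zero. The second quantity is the sample size for the *shrinking width* property (see [13]).

We write

$$G(\epsilon)=\ln\Pi(\lceil q/\epsilon\rceil),\qquad \Lambda(q,\epsilon)=\ln\bigl(2+\min\{q,\ln(1/\epsilon)\}\bigr).$$

Note that $G(\epsilon)\ge q\ln2$. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Sample Size Bounds

### 3.1 Preliminaries

We use the Sauer–Shelah bounds $\Pi(t)\le(t+1)^q$ and, for $t\ge q$, $\Pi(t)\le(et/q)^q$. We also use the following result of Alon [14] and Frankl [15]. Functions are identified with their supports, and a family is *hereditary* if it is closed under taking subsets.

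**Lemma 3.1.** *For each family $F$ of subsets of a finite set $S$, there is a hereditary family $F^*$ of subsets of $S$ with $|F^*|=|F|$ and $|F^*_T|\le|F_T|$ for all $T\subseteq S$.*

In particular, $F$ shatters every member of $F^*$, and at most $|F_T|$ members of $F^*$ are contained in $T$.

The next lemma collects three standard estimates. Part (b) is the double sampling argument of [3] and [12], and part (c) follows [12] and [4]. Addition modulo 2 is written $\oplus$, and $|g|$ is the number of ones in a vector $g$.

**Lemma 3.2.**

*(a) For integers $s\ge t\ge q$, we have $\ln\Pi(s)\le\ln\Pi(t)+q\ln(es/t)$.*

*(b) If $\epsilon n\ge8$, the probability in the definition of $N_{\rm w}$ is at most*

$$2\max_{\vec x\in X^{2n}}\sum_g2^{-|g|}\le2\,\Pi(2n)^2\,2^{-\epsilon n/2}.$$

*The sum is over the distinct vectors $g=(h\oplus h')(\vec x)$, $h,h'\in\mathcal H$, with $|g|\ge\epsilon n/2$.*

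*(c) For $\epsilon\le1/4$ and $\delta\le1/2$, we have $N_{\rm ec}(\epsilon,\delta)\ge c\,(q+\ln(1/\delta))/\epsilon$.*

**Proof:** See the Appendix.

### 3.2 The General Case

The main step shows that a small value of $N_{\rm ec}$ limits how quickly the growth function can increase.

**Lemma 3.3.** *There is an absolute constant $u_0\ge e^{32}$ with the following property. Let $m\ge N_{\rm ec}(\epsilon,1/2)$ be an integer, and put $W=\epsilon m$. Suppose that the real numbers $B\ge\max\{2,W\}$ and $u\ge u_0$ satisfy $Bu\le m$ and $\ln\Pi(Bu)\le B$. Then*

$$\ln\Pi(Bu)\le\ln\Pi(Bu^{0.9})+32W+\frac{16W\ln(B/W)}{\ln u}.\tag{1}$$

**Proof:** See the Appendix.

The proof divides $\mathcal H$ into cells of small diameter and studies the sets that are shattered within a single cell. If these sets branch sufficiently, a suitable random sample misses one of them, and the corresponding cell contains hypotheses with different errors. Otherwise, all of these sets lie in a few small subsets of the domain, and those subsets account for all the labelings.

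The second alternative uses the fingerprint and container idea of Kleitman and Winston [16], with a rank function like that in Littlestone's mistake bound [17]. Iterating (1) gives our main result.

**Theorem 3.1.** *Under Assumption 2.1, for $0<\epsilon\le1/4$ and $0<\delta\le1/2$,*

$$\frac c\epsilon\left(\frac{G(\epsilon)}{\Lambda(q,\epsilon)}+\ln\frac1\delta\right)\le N_{\rm ec}(\epsilon,\delta)\le N_{\rm w}(\epsilon,\delta)\le\frac C\epsilon\left(G(\epsilon)+\ln\frac1\delta\right).\tag{2}$$

*If $G(\epsilon)\ge\beta q\ln(1/\epsilon)$ for some $\beta\in(0,1]$, then $\Lambda(q,\epsilon)$ may be replaced by $\ln(2/\beta)$.*

**Proof:** See the Appendix.

**Remark 3.1.** The cover that is actually built has maximum size $\Pi(N)$, where $N=N_{\rm ec}(\epsilon,1/2)$. The logarithm of this size is within constant factors of $G(\epsilon)$. For the upper estimate, combine $N\le CG(\epsilon)/\epsilon$ with Lemma 3.2(a). For the lower estimate, combine $N\ge cq/\epsilon$ with $\Pi(s+t)\le\Pi(s)\Pi(t)$, which holds for integers $s,t$. Thus (2) answers the question of Section 1.

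**Example 3.1.** Let $X$ consist of $q$ disjoint lines, and let a hypothesis choose a threshold on each. Then $G(\epsilon)\ge q\ln(1/\epsilon)$, so $N_{\rm ec}(\epsilon,1/2)$ is of order $q\ln(1/\epsilon)/\epsilon$. In contrast, every consistent rule learns this class from $O(q/\epsilon)$ samples [6].

Now replace all but one of the lines by single points. The VC-dimension is still $q$, but $\Pi(n)\le2^{q-1}(n+1)$. The upper bound in (2) is now of order $(q+\ln(1/\epsilon))/\epsilon$. Lemma 3.2(c) and the case of a single threshold show that this is the true order. □

The theorem also applies to learning a target that may be chosen after the sample points are seen. This is the "probably uniformly approximately correct" model of [13]. Let $m_{\rm u}(\epsilon,\delta)$ be the least $n$ for which some rule $g$, whose output need not lie in $\mathcal H$, satisfies

$$\sup_Q Q^n\Bigl[\vec x:\ Q\bigl(g[\vec x,h(\vec x)]\ne h\bigr)>\epsilon\text{ for some }h\in\mathcal H\Bigr]<\delta.$$

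Here $Q$ ranges over all distributions on $X$.

**Corollary 3.1.** *For $\epsilon\le1/8$ and $\delta\le1/2$, the outer bounds in (2) hold for $m_{\rm u}(\epsilon,\delta)$, with different absolute constants.*

**Proof:** A consistent rule with values in $\mathcal H$ shows that $m_{\rm u}(\epsilon,\delta)\le N_{\rm w}(\epsilon,\delta)$. Two targets in one cell produce the same output, so the triangle inequality gives $m_{\rm u}(\epsilon,\delta)\ge N_{\rm w}(2\epsilon,\delta)$. Finally, $G(\epsilon)\le2G(2\epsilon)$. □

### 3.3 The Case of a Fixed Class

The *VC-density* of $\mathcal H$ (see [18]) is

$$a=\limsup_{n\to\infty}\frac{\ln\Pi(n)}{\ln n}.$$

It is at most $q$ and can be much smaller. The following bounds involve neither $q$ nor $\Lambda$.

**Theorem 3.2.** *Under Assumption 2.1, for each fixed $\delta\in(0,1/2]$,*

$$\frac a{320}\le\limsup_{\epsilon\to0}\frac{\epsilon\,N_{\rm ec}(\epsilon,\delta)}{\ln(1/\epsilon)}\le6a.$$

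*If $\ln\Pi(n)/\ln n$ converges, the same bounds hold for the lower limit.*

**Proof:** See the Appendix.

## 4 Classes That Are Cheap to Cover

Each application of (1) costs a multiple of $W$, and the proof of Theorem 3.1 uses $O(\Lambda)$ applications. One might suspect that a better argument would pay this cost only once. We show that it cannot.

Our classes are sums, modulo 2, of $J$ random families with widely separated densities. Every family contributes equally to the size of the cover. On a given set of points, however, the sparse families produce few labelings, and the dense families produce few pairs of hypotheses that nearly agree. No distribution can therefore exploit more than a bounded number of families' worth of labelings. Sparse random families were used for $\epsilon$-net lower bounds in [9]; here a combination of them gives an upper bound.

**Lemma 4.1.** *There is an absolute constant $J_0$ such that, for all integers $J\ge J_0$ and $n$ with $\ln n\ge8^J$, there is a class $\mathcal H$ on $n$ points with*

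$$|\mathcal H|=n^{J^2},\qquad\mathrm{VCdim}(\mathcal H)\le8^J,\qquad N_{\rm w}(\epsilon,1/2)\le\left\lceil\frac{150J\ln n}{\epsilon}\right\rceil\quad\text{for all }\epsilon\in(0,1).$$

**Proof:** See the Appendix.

**Theorem 4.1.** *For every integer $q'\ge1$ and every $\epsilon\in(0,1/4]$, there is a finite class satisfying Assumption 2.1, of VC-dimension at most $q'$, for which*

$$N_{\rm ec}(\epsilon,1/2)\le N_{\rm w}(\epsilon,1/2)\le\frac{C\,G(\epsilon)}{\epsilon\,\Lambda(q',\epsilon)}.$$

**Proof:** Put $n=\lfloor1/\epsilon\rfloor$ and $J=\lfloor\log_8\min\{q',\ln n\}\rfloor$. Then $\Lambda(q',\epsilon)\le C(J+1)$.

If $J<J_0$, then $\Lambda(q',\epsilon)$ is bounded, and the upper bound in (2) suffices for any three-element class. Otherwise, take the class of Lemma 4.1. Its whole domain has at most $1/\epsilon$ points, so $G(\epsilon)=J^2\ln n$. Hence $N_{\rm w}(\epsilon,1/2)\le CG(\epsilon)/(\epsilon J)$. □

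The class in Theorem 4.1 depends on $\epsilon$, so there is no conflict with Theorem 3.2.

## 5 Concluding Remarks

For 0/1-valued VC classes in the distribution-free setting, the size of an empirical cover determines the number of samples needed to build it, to within a factor of order $\Lambda(q,\epsilon)$. That factor is at most of order $\ln\ln(1/\epsilon)$ for small $\epsilon$, and it is the best possible. Thus the growth function, which can overestimate the cost of learning a fixed target by a full logarithm, is nearly exact when every cell must be small.

These results concern the covering step. They do not determine the total sample size of the canonical learner, which also has to test the cover.

Two questions remain. First, the classes of Section 4 are random, and we do not know whether a geometrically defined class can save the factor $\Lambda$. Second, Buescher and Kumar also cover real-valued classes. A version of Theorem 3.1 for these would need a scale-sensitive substitute for Lemma 3.1.

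## Appendix

### Proof of Lemma 3.2

(a) Let $t<|S|\le s$, and apply Lemma 3.1 to $F=\mathcal H_S$. Members of $F^*$ have at most $q$ points. A uniformly random $t$-subset $T$ of $S$ therefore contains any given member with probability at least

$$\binom tq\Big/\binom sq\ge\left(\frac t{es}\right)^q.$$

At most $\Pi(t)$ members lie in $T$. Taking expectations gives $|\mathcal H_S|(t/es)^q\le\Pi(t)$. Sets with $|S|\le t$ satisfy this inequality trivially.

(b) Suppose that the first $n$ points miss a set $\{h\ne h'\}$ of probability greater than $\epsilon$. By Chebyshev's inequality, $n$ further points hit this set at least $\epsilon n/2$ times with probability at least $1/2$. Condition on all $2n$ points, and exchange $x_i$ with $x_{n+i}$ independently with probability $1/2$ for each $i$. A fixed vector $g$ has all of its ones in the second half with probability at most $2^{-|g|}$. A union bound gives the result.

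(c) Fix a point $x_0$. Two distinct hypotheses agree at $x_0$, and they differ at some $x_1$. Put mass $2\epsilon$ on $x_1$ and the rest on $x_0$, with any fixed labels. A sample of size $n$ misses $x_1$ with probability $(1-2\epsilon)^n\ge e^{-4\epsilon n}$. Thus $N_{\rm ec}>\ln(1/\delta)/(4\epsilon)$.

If $q\ge2$, let $x_0,\dots,x_{q-1}$ be shattered. Give each $x_i$ with $i\ge1$ mass $4\epsilon/(q-1)$, put the rest on $x_0$, and let all labels be zero. When $n\le(q-1)/(32\epsilon)$, Markov's inequality shows that more than half of $x_1,\dots,x_{q-1}$ are missed with probability at least $3/4$. In that event, two hypotheses agree on the sample and have errors differing by more than $2\epsilon$. □

### Proof of Lemma 3.3

Put

$$n=Bu,\quad v=u^{1/8},\quad\kappa=\frac{16W}{\ln u},\quad k=\lfloor\kappa\rfloor+1,\quad R=\lceil Bv^7\rceil,\quad\Delta=2Bv.$$

Since $\kappa\le B/2$ and $B\ge2$, we have $1\le k\le B$. Choose $S$ with $|S|\le n$ and $|\mathcal H_S|=\Pi(n)\le e^B$.

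**Step 1: Cells of small diameter.** Draw $R$ points uniformly and independently from $S$. Two members of $\mathcal H_S$ that differ at more than $\Delta$ points agree on all the draws with probability at most $e^{-R\Delta/n}\le e^{-2B}$. There are fewer than $e^{2B}$ pairs.

Hence there is a nonempty $S_0\subseteq S$, with $|S_0|\le R$, such that members of $\mathcal H_S$ that agree on $S_0$ differ at no more than $\Delta$ points. In this proof, a *cell* is a class of members of $\mathcal H_S$ with the same restriction to $S_0$.

Let $\mathcal A$ be the family of sets that are shattered by at least one cell. It is hereditary, and its members are disjoint from $S_0$. Call every $K\in\mathcal A$ *0-rich*. Call $K\in\mathcal A$ *$(j+1)$-rich* if there are at least $R$ points $x\notin K$ for which $K\cup\{x\}$ belongs to $\mathcal A$ and is $j$-rich. By induction, a $(j+1)$-rich set is $j$-rich. Let $r(K)$ be the largest $j$ for which $K$ is $j$-rich.

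**Step 2: If $r(\emptyset)<k$, then (1) holds.** For $K\in\mathcal A$, define

$$E(K)=\{x\notin K:\ K\cup\{x\}\in\mathcal A,\ r(K\cup\{x\})\ge r(K)\}.$$

By the definition of $r(K)$, we have $|E(K)|<R$.

Take any $A\in\mathcal A$ and start from $K=\emptyset$. As long as $A\not\subseteq K\cup E(K)$, add to $K$ a point of $A$ outside $K\cup E(K)$. Each addition lowers $r(K)$. The process therefore ends with $|K|\le\lfloor\kappa\rfloor$ and $A\subseteq K\cup E(K)$.

Apply Lemma 3.1 to a cell $F$. Every member of $F^*$ belongs to $\mathcal A$, so

$$|F|=|F^*|\le\sum_K|F_{K\cup E(K)}|,$$

where the sum is over $K\in\mathcal A$ with $|K|\le\lfloor\kappa\rfloor$. There are at most $(en/\kappa)^\kappa$ such sets. Distinct cells have distinct restrictions to $S_0$, so summing over cells gives

$$\Pi(n)\le\sum_K|\mathcal H_{S_0\cup K\cup E(K)}|\le(en/\kappa)^\kappa\,\Pi(2R+k).$$

If $u_0$ is large enough, then $2R+k\le5Bv^7\le Bu^{0.9}$. Also,

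$$\kappa\ln\frac{en}\kappa=16W+\frac{16W}{\ln u}\ln\frac{eB\ln u}{16W}\le32W+\frac{16W\ln(B/W)}{\ln u}.$$

This proves (1). It remains to show that $r(\emptyset)\ge k$ is impossible. We assume this inequality and construct a distribution that contradicts $m\ge N_{\rm ec}(\epsilon,1/2)$.

**Step 3: A random distribution.** Put

$$\sigma=\frac k{Bv^2},\qquad\mu=\frac{2\ln v}m.$$

Give each $x\in S\setminus S_0$ three attributes, all chosen independently:

1. It is *active* with probability $\sigma$.
2. It has a uniformly random label $y(x)\in\{0,1\}$.
3. It has a Poisson *count* with mean $2m\mu=4\ln v$.

Call $x$ *hidden* if it is active and its count is zero. This happens with probability $p=\sigma v^{-4}$.

Assign mass $\mu$ to $(x,y(x))$ for every active $x$. The expected total mass is at most $\sigma n\mu\le2v^{-2}\ln v$, because $k\le B$ and $n\le m$. Thus the total exceeds 1 with probability at most $2v^{-2}\ln v$. When it does not exceed 1, we complete it to a distribution $P$ by placing the remaining mass on $(x_0,0)$ for a fixed $x_0\in S_0$.

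**Step 4: A hidden shattered set.** We build sets $K_0=\emptyset,K_1,\dots,K_k$ of hidden points, where $K_j$ has $j$ points and is $(k-j)$-rich.

Given $K_j$ with $j<k$, at least $R$ points extend it to a $(k-j-1)$-rich set. Inspect those not inspected before, one at a time, revealing only whether each is hidden. Add the first hidden one to obtain $K_{j+1}$. Stop after $k$ successes or $R$ inspections in total.

Until we stop, a fresh point is always available. Each inspection succeeds with probability $p$, independently of the past. Since $Rp\ge kv$, Chebyshev's inequality shows that we obtain $A=K_k$ with probability at least $1-4/v$.

Condition on a successful history of inspections. An uninspected point is active with probability at most $\sigma$. An inspected point outside $A$ is not hidden, so it is active with probability $(\sigma-p)/(1-p)\le\sigma$. Let $U$ be the set of active points outside $A$. The labels are still uniform and independent of $U$.

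**Step 5: Two hypotheses that differ only on hidden points of the support.** Choose a cell that shatters $A$. For each $z\in\{0,1\}^A$, choose $h_z$ in this cell with restriction $z$ to $A$. These choices depend only on the history. Define

$$\Phi(z)=\{z':h_{z'}=h_z\text{ on }U\}.$$

Now let $z$ be the restriction of $y$ to $A$. It is uniform on $\{0,1\}^A$. For $x\in S$, let $\pi_x$ be the probability over $z$ that $h_z(x)\ne h_{\vec0}(x)$. By Step 1, $\sum_x\pi_x\le\Delta$.

For fixed $U$, the expectation of $\log_2(2^k/|\Phi(z)|)$ is the Shannon entropy of the restriction of $h_z$ to $U$. By subadditivity, it is at most $\sum_{x\in U}\pi_x\log_2(e/\pi_x)$. Averaging over $U$ and using concavity, we get

$$E\log_2\frac{2^k}{|\Phi(z)|}\le\sigma\Delta\log_2\frac{en}\Delta=\frac{2k}v\log_2\frac{ev^7}2.$$

By Markov's inequality, $|\Phi(z)|\ge2^{5k/6}$ except with probability at most $12v^{-1}\log_2(ev^7/2)$.

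A Hamming ball of radius $k/4$ in $\{0,1\}^k$ has at most $2^{0.82k}$ points. Hence, outside the exceptional event, some $z'\in\Phi(z)$ differs from $z$ in more than $k/4$ places. The hypotheses $h_z$ and $h_{z'}$ agree on $S_0\cup U$, and $h_z$ predicts every label on $A$ correctly. Whenever $P$ is defined, it follows that

$$\mathrm{err}(P,h_{z'})-\mathrm{err}(P,h_z)>\frac{\mu k}4=\frac{k\ln u}{16m}>\epsilon.\tag{3}$$

**Step 6: The contradiction.** For large $u_0$, the exceptional probabilities in Steps 3, 4, and 5 sum to at most $1/4$. We can therefore fix the active set and the labels so that $P$ is defined and the following holds with probability at least $3/4$ over the counts: two hypotheses satisfy (3) and agree at $x_0$ and at every active point with positive count.

The counts at the active points have the same joint law as their multiplicities in a sample from $P$ whose size is Poisson with mean $2m$. That size is less than $m$ with probability at most $2/m\le1/4$. So, with probability at least $1/2$, two hypotheses satisfy (3) and agree on the first $m$ points drawn from $P$. This contradicts $m\ge N_{\rm ec}(\epsilon,1/2)$. □

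### Proof of Theorem 3.1

*Upper bound.* Put $G'=G(\epsilon)+\ln(1/\delta)$ and $n=\lceil bG'/\epsilon\rceil$, where $b$ is a large absolute constant. Lemma 3.2(a) and $q\le2G'$ give

$$\ln\Pi(2n)\le G(\epsilon)+q\ln(4ebG'/q)\le G'\,[2+2\ln(4eb)].$$

The bound in Lemma 3.2(b) is then less than $\delta$, provided that $b$ is large enough.

*Lower bound.* Put

$$n=\lceil q/\epsilon\rceil,\qquad m=\max\{n,N_{\rm ec}(\epsilon,1/2)\},\qquad W=\epsilon m,\qquad B=G(\epsilon).$$

By Lemma 3.2(c), $q\le W\le C\epsilon N_{\rm ec}(\epsilon,1/2)$. The same lemma supplies the term $\ln(1/\delta)$ in (2). It thus suffices to prove $B\le C\Lambda(q,\epsilon)W$, and we may assume that $B>2W$.

Any $M$ distinct functions can be told apart using at most $M-1$ points. Hence $\Pi(n')=\Pi(n)$ for $n'=\min\{n,e^B\}$. Define

$$u_1=n'/B,\qquad u_{i+1}=u_i^{0.9},\qquad\lambda=\max\{\ln u_0,\ B/(2q)\}.$$

Let $T\ge0$ be the least integer with $\ln u_{T+1}<\lambda$. We have $\ln u_1\le B$. Also $u_1\le3/\epsilon$, because $B\ge q\ln2$. If $T\ge1$, it follows that

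$$T\le1+10\ln\frac{\ln u_1}\lambda,\qquad\frac{\ln u_1}\lambda\le\min\left\{2q,\ \ln\frac3\epsilon,\ \frac{2q\ln(3/\epsilon)}B\right\}.\tag{4}$$

Lemma 3.3 applies to each of $u_1,\dots,u_T$, and $\sum_{i\le T}1/\ln u_i\le10/32$. Adding the resulting inequalities gives

$$B\le\ln\Pi(Be^\lambda)+32TW+5W\ln(B/W).$$

By the Sauer–Shelah bound and $q\le W\le B$,

$$\ln\Pi(Be^\lambda)\le q\ln(eB/q)+q\lambda\le W\ln(eB/W)+W\ln u_0+B/2.$$

Thus $\rho=B/W$ satisfies $\rho\le64T+12\ln\rho+2+2\ln u_0$, and so $\rho\le C(T+1)$.

The first two terms of the minimum in (4) give $T+1\le C\Lambda(q,\epsilon)$. If $B\ge\beta q\ln(1/\epsilon)$, the third term is at most $4/\beta$, which gives $T+1\le C\ln(2/\beta)$. □

### Proof of Theorem 3.2

For the upper bound, take $b>4a/\ln2$ and $n=\lceil b\ln(1/\epsilon)/\epsilon\rceil$. The bound in Lemma 3.2(b) is at most $\epsilon^{(b\ln2)/2-2a-o(1)}$, which tends to zero. Note that $4/\ln2<6$.

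For the lower bound, we may assume that $a>0$ and $\delta=1/2$. Put $n=\lceil1/\epsilon\rceil$, $m=\max\{n,N_{\rm ec}(\epsilon,1/2)\}$, and $W=\epsilon m$. Then $W\ge1$.

By Theorem 3.1 and the Sauer–Shelah bound, there is a number $b'$, depending only on $q$, such that $B=b'\ln n$ is at least $\max\{2,W,\ln\Pi(n)\}$ for all small $\epsilon$. Apply Lemma 3.3 with $u=n/B$. Here $Bu^{0.9}=n^{0.9+o(1)}$ and $\ln(B/W)=o(\ln u)$, so

$$(32+o(1))\,W\ge\ln\Pi(n)-(0.9a+o(1))\ln n.$$

Also, $W\le\max\{2,\epsilon N_{\rm ec}(\epsilon,1/2)\}$. Take $\epsilon=1/n$ along a sequence on which $\ln\Pi(n)/\ln n\to a$. This gives the lower bound $a/320$. If the ratio converges, the argument applies along every sequence $\epsilon\to0$. □

### Proof of Lemma 4.1

**The construction.** Let $X=\{1,\dots,n\}$ and $L=\ln n$. For each *level* $i=1,\dots,J$, put

$$\gamma_i=\exp(-L/2^i).$$

The $\gamma_i$ increase with $i$, and $\gamma_1=n^{-1/2}$. Since $L\ge8^J$, we have $J\le\ln L$ and $1/\gamma_i\ge\exp(L^{2/3})$. In particular, once $J_0$ is large, $1/\gamma_i$ exceeds any fixed polynomial in $J$ and $L$.

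For $i\le J$ and $j\le n^J$, let $f_{ij}:X\to\{0,1\}$ be a random function that takes the value 1 with probability $\gamma_i$. All values of all the functions are independent. For a vector $\alpha=(\alpha_{ij})$ over $\mathbb F_2$, write $f_\alpha=\bigoplus_{i,j}\alpha_{ij}f_{ij}$. Define

$$\mathcal H=\{f_\alpha:\alpha\text{ has exactly one nonzero entry in each level}\}.$$

Suppose that $\alpha_1,\dots,\alpha_r$ are linearly independent and supported on levels $i,\dots,J$. Then for each $x$,

$$\Pr[f_{\alpha_1}(x)=\dots=f_{\alpha_r}(x)=0]\le(1-\gamma_i)^r.\tag{5}$$

To see this, choose $r$ pivot coordinates and condition on the values at $x$ of all the other functions. The equations prescribe the $r$ pivot values, and each prescribed value has probability at most $1-\gamma_i$.

**Three properties.** With positive probability, all of the following hold.

(i) *The $n^{J^2}$ functions defining $\mathcal H$ are distinct.* By (5), this fails with probability at most $n^{2J^2}e^{-\sqrt n}$.

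(ii) *For each $i$, the family $\{f_{ij}\}_j$ has VC-dimension less than $2d_i$, where $d_i=(J+2)2^i$.* If it shattered $2d_i$ points, some $d_i$ of its functions would all equal 1 on some $d_i$ points. This has probability at most $n^{(J+1)d_i}\gamma_i^{d_i^2}=n^{-d_i}$.

(iii) *For each $i$, put $r_i=\lceil\gamma_i^{-2}\rceil$ and $z_i=\lceil\gamma_i^{-3}\rceil$. There are no $r_i$ linearly independent vectors, each of weight at most $4J$ and supported on levels $i,\dots,J$, whose functions have $z_i$ common zeros.* There are at most $(Jn^J+1)^{4J}\le n^{8J^2}$ vectors of weight at most $4J$. By (5), the failure probability for a given $i$ is at most

$$\exp(8J^2Lr_i+Lz_i-\gamma_ir_iz_i)\le\exp(-\gamma_ir_iz_i/2)\le n^{-2}.$$

Here we used $\gamma_ir_i\ge4L$ and $\gamma_iz_i\ge32J^2L$.

These failure probabilities sum to less than 1. Fix an outcome with all three properties.

By (ii), $\Pi(s)\le(s+1)^D$ with $D=4(J+2)2^J$. Thus $2^q\le(q+1)^D$, which implies $q\le D^2\le8^J$ for large $J_0$.

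**Counting sparse differences.** Put $k=\lceil4J^2L\rceil$. We claim that, for every $S\subseteq X$,

$$\bigl|\{(h\oplus h')|_S:\ h,h'\in\mathcal H,\ h\text{ and }h'\text{ differ on at most }k\text{ points of }S\}\bigr|\le n^{50J}.\tag{6}$$

Let $s=|S|$. The levels with $s<\gamma_i^{-4}$ form an initial segment $1,\dots,i^*$, which may be empty. Write $h\oplus h'=g\oplus f_\alpha$, where $g$ is the contribution of these levels and $\alpha$ is supported on the others. The vector $\alpha$ has weight at most $2J$.

If $i^*\ge1$, then $\ln(s+1)\le5L/2^{i^*}$ and $\sum_{i\le i^*}2d_i\le4(J+2)2^{i^*}$. By (ii), the number of possible restrictions of $g$ to $S$ is at most

$$\prod_{i\le i^*}(s+1)^{4d_i}\le n^{40(J+2)}.$$

If $i^*=0$, there is only one.

Fix such a restriction. Let $V$ be the set of vectors $\alpha$ of weight at most $2J$, supported on levels above $i^*$, for which $g\oplus f_\alpha$ has at most $k$ ones on $S$. If $i^*=J$, then $|V|\le1$.

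Otherwise put $i=i^*+1$, so that $s\ge\gamma_i^{-4}$. Suppose that $V$ is nonempty, and fix $\alpha_0\in V$. For every $\alpha\in V$, the vector $\alpha+\alpha_0$ has weight at most $4J$, and its function has at most $2k$ ones on $S$. Any $r_i$ of these functions therefore have at least

$$s-2kr_i\ge\gamma_i^{-4}-4k\gamma_i^{-2}\ge z_i$$

common zeros. By (iii), the vectors $\alpha+\alpha_0$ are spanned by fewer than $r_i$ of their number. They are consequently all supported on one set of at most $4Jr_i$ coordinates. Since $r_i\le n+1$,

$$|V|\le(4Jr_i+1)^{4J}\le n^{8J}.$$

Multiplying the two counts gives $n^{48J+80}$. This proves (6) for $J\ge40$.

**The sample size.** Apply Lemma 3.2(b) with sample size $m=\lceil150JL/\epsilon\rceil$. A difference vector with at most $k$ ones on the $2m$ points also has at most $k$ ones on the set of distinct points among them. By (6), there are at most $n^{50J}$ such vectors. There are at most $n^{2J^2}$ other difference vectors, and each has more than $k$ ones. The failure probability is therefore at most

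$$2\left(n^{50J}\,2^{-75JL}+n^{2J^2}\,2^{-4J^2L}\right)<\frac12.\qquad\square$$
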